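# The Optimal Trade-off Between Redundancy, Bits and Error in Gradient Coding for Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradient coding counters stragglers by storing each part of the training data on $d$ of $N$ devices, and compression limits each device to $R$ bits per coordinate. Several methods combine the two, but the best accuracy that the combination permits has been unknown. We determine it as $N\to\infty$. Suppose that devices straggle independently with probability $p$ and that the local gradients are arbitrarily heterogeneous. The smallest worst-case mean squared error, relative to the scale of the global gradient, is
$$\left(1-\frac{R}{\Phi_p\big((\ln N)/d\big)}\right)_+ +o(1)$$
for an explicit function $\Phi_p$. The converse covers every data allocation and all nonlinear encoders and decoders, biased or not. A matching code combines modulo quantization with unequal erasure protection. For example, with one bit per coordinate and $p=0.2$, the threshold for vanishing relative error is $d\approx1.65\ln N$. We also find the exact limit for interactive protocols with announced stragglers, a class that contains error feedback. Above the threshold, our code trains smooth nonconvex models with the guarantee of uncompressed gradient descent, including its leading constant, and without any heterogeneity assumption.

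## I. Introduction

In distributed learning (DL), a server repeatedly needs the sum of gradients computed on many devices. Two constraints make this sum hard to obtain.

The first is the presence of **stragglers**, devices whose messages do not arrive in time. Gradient coding replicates the data so that other devices can stand in for them [2], [3]. If real vectors can be sent and stragglers are random, exact recovery with high probability takes redundancy logarithmic in the number of devices [4].

The second is the **communication bottleneck**. Redundancy can shorten the real vectors that devices send [5]–[7], and Ye and Abbe [5] found the optimal trade-off for exact linear codes. Links carry bits, however, and recent methods therefore quantize the coded gradients [8]–[10]. Li, Xiao and Skoglund [1] proposed COCO-EF, which adds biased compression and error feedback, and derived an $O(1/\sqrt T)$ rate under bounded heterogeneity.

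Their analysis uses the following condition on the compression function $\mathcal C$, adapted from [11]. For some $q_A<1$ and all inputs,
$$\mathbb E\Big\|\sum_i\big[\mathbf x_i-\mathcal C(\mathbf x_i)\big]\Big\|^2\le q_A\Big\|\sum_i\mathbf x_i\Big\|^2. \tag{1}$$
This is a natural goal. Near a stationary point the local gradients cancel, and the error should be small compared with their sum. It is also demanding. For deterministic $\mathcal C$ and $N\ge3$, inputs with zero sum show that $\mathcal C$ must be additive, which lossy sign and top-$K$ compression are not. This raises a basic question. *How much redundancy and how many bits does any method need to recover the global gradient, through stragglers, with a given relative error?*

We answer this question with exact leading constants. Our work relates to earlier studies as follows.

- The works [1], [8]–[10] analyze or optimize particular families of quantized gradient codes, and [4]–[7] count real symbols. We optimize over all codes with a given number of bits.
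- Our code is assembled from known ingredients. These are fractional repetition [2], erasure codes within groups [6], modular computation of sums [12], [13], its combination with random rotation [14], and priority encoding [15].
- Our converse borrows the combination of Han's inequality with Gaussian side information from Tian, Mohajer and Diggavi [16], who treat multiple descriptions of a single source. It also conditions on a variable that makes the sources independent, as in [17]. Related lower bounds for sums, without replication or stragglers, appear in [18] for two Gaussian encoders, in [19] for modular addition, and in [20, Lemma S20] for a noisy Gaussian sum.

Our contributions are the following.

- We determine the optimal relative error of quantized gradient coding (Theorem 1). The main new step is an inequality that examines each data subset at its own resolution, chosen after the stragglers are known (Lemma 4).
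- We determine the optimal error with memory, feedback and announced stragglers (Theorem 2). In particular, error feedback cannot remove the logarithmic cost (Corollary 1).
- We prove an $O(1/T)$ training guarantee that depends only on the smoothness of the global loss and the initial gap (Theorem 3).

Section II gives the model and Section III the code. Section IV states the results, Section V evaluates the thresholds, and Section VI concludes. The proofs are in the appendices.

## II. Problem Model

As in [1], there are $N$ devices and $M$ data subsets, and the loss is $F(\boldsymbol\theta)=\sum_{k=1}^M f_k(\boldsymbol\theta)$ on $\mathbb R^D$. An allocation has *redundancy* $d$ if each device stores at most $dM/N$ subsets. We assume $N\ge3$, $d\mid N$ and $N\mid M$. In each iteration, each device straggles independently with probability $p\in[0,1)$.

Write $\mathbf g_k=\nabla f_k(\boldsymbol\theta)$ and $\mathbf g=\sum_k\mathbf g_k$. A message of fixed length cannot serve all scales at once, so the server announces a scale $r>0$. Theorem 3 shows how it can maintain one during training. An input is *admissible* if
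$$\|\mathbf g\|\le r,\qquad \|\mathbf g_k-\mathbf g/M\|\le\beta\quad\text{for all }k. \tag{2}$$
The second condition is the heterogeneity assumption of [1]. We allow $\beta=\infty$, and we put
$$N_\beta=N\min\{1,\beta^2/r^2\}.$$

A *code of rate $R$* consists of a fixed allocation, encoders and a decoder. Each device maps the gradients of its subsets to $\lfloor RD\rfloor$ bits. The server sees the identities and messages of the non-stragglers and outputs $\hat{\mathbf g}$. All maps are arbitrary measurable functions. They may use shared randomness that is independent of the input and the stragglers. The *relative error* of the code is
$$q=\sup_{\text{admissible inputs}}\ \mathbb E\|\hat{\mathbf g}-\mathbf g\|^2/r^2 .$$
Let $q^*$ be its infimum over all codes with redundancy $d$ and rate $R$. Outputting zero gives $q^*\le1$.

We also consider *informed $m$-round protocols*. The input stays fixed for $m$ iterations, whose stragglers are announced in advance. Devices write bits on a public board in an order determined by the public information. Each device may write $\lfloor RD\rfloor$ bits for every iteration in which it does not straggle. This class includes all $m$-round schemes with device memory and unlimited downlink. Its optimal relative error is denoted by $q_m^*$.

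## III. MOLA: Modulo and Layered Gradient Coding

The code has three parameters: a number $D'\le D$ of retained coordinates, a number $B$ of binary digits, and a range factor $\lambda$. Unless stated otherwise, $\lambda=4\sqrt{\ln N}$. Put $\bar r=r$ if $\beta\ge r$, and $\bar r=2d\beta$ otherwise. The modulus is $\mu=4\lambda\bar r$. We write $[\cdot]_\mu$ for coordinatewise reduction modulo $\mu$ into $[-\mu/2,\mu/2)$.

For $S\sim\mathrm{Bin}(d,1-p)$ and $l\ge1$, define
$$k_l=\min\{k:\Pr(S\le k)\ge4^{-l}\},\qquad \Gamma_B=\sum_{l=1}^B\frac1{k_l}, \tag{3}$$
with $1/0=\infty$. Thus $k_1\ge k_2\ge\cdots$. The code is used only when $k_B\ge1$.

**Algorithm 1 (MOLA).**

1. *Allocation.* Split the devices into $n=N/d$ groups of size $d$, and the subsets into $n$ equal blocks. Every device in group $j$ stores block $j$ and computes the sum $\mathbf x_j$ of its gradients.
2. *Projection.* Let $\mathbf U$ consist of $D'$ rows of a shared, uniformly random orthogonal matrix. Put $\mathbf y_j=\sqrt D\,\mathbf U\mathbf x_j$.
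3. *Modulo quantization.* With independent shared dithers $\mathbf v_j$ uniform on $[0,\mu)^{D'}$, form $\mathbf w_j=((\mathbf y_j+\mathbf v_j)\bmod\mu)/\mu$. Keep the first $B$ binary digits of each coordinate. They form $B$ planes of $D'$ bits, numbered from the least significant ($l=1$) to the most significant ($l=B$).
4. *Layered protection.* Spread plane $l$ over the group with a $(d,k_l)$ Reed–Solomon code, so that any $k_l$ devices determine it.
5. *Decoding.* The server recovers some number $b_j$ of leading planes from group $j$. It computes $\tilde{\mathbf y}_j=\mu\tilde{\mathbf w}_j-\mathbf v_j$, where $\tilde{\mathbf w}_j$ is the center of the dyadic cell that these planes specify. It outputs $\hat{\mathbf g}=\mathbf U^\top\hat{\mathbf y}/\sqrt D$, where
$$\hat{\mathbf y}=\Big[\sum_j\tilde{\mathbf y}_j\Big]_\mu\ \text{ if }\beta\ge r,\qquad \hat{\mathbf y}=\sum_{j:\,b_j\ge1}[\tilde{\mathbf y}_j]_\mu\ \text{ if }\beta<r.$$

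Losing $l$ planes multiplies a group's quantization variance by $4^l$, and (3) makes this happen with probability below $4^{-l}$. When $\beta\ge r$, only the global sum has to fit within the modulus, so the size of the local gradients is irrelevant.

## IV. Performance Analysis

**Assumption 1.** $N\to\infty$ with $p$ fixed, $d=N^{o(1)}$, $N_\beta\ge N^c$ for some constant $c>0$, and $\min\{1,R\}D/\ln^2N\to\infty$.

**Assumption 2.** Either $\beta\ge r$ or $M=N$.

For fixed $\beta>0$, the case $\beta\ge r$ is the one reached as training converges. We begin with three nonasymptotic lemmas. Throughout, $C$ denotes an absolute constant, and $C_\eta$ is a sufficiently large constant depending only on $\eta$.

**Lemma 1 (Achievability).** Let Assumption 2 hold and $N_\beta\ge1$. If the numbers $b_j$ are i.i.d. and independent of the projection and the dithers, the decoder of Algorithm 1 satisfies
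$$q\le1-\frac{D'}D+C\big(dN_\beta\ln N\cdot\mathbb E4^{-b_1}+N^{-2}\big). \tag{4}$$
With the thresholds (3), $\mathbb E4^{-b_1}\le(B+1)4^{-B}$, and each message has at most $D'\Gamma_B+B\lceil\log_2(d+1)\rceil$ bits.

**Lemma 2 (Converse).** Let $\eta\in(0,1)$ and $D\ge C_\eta\ln N$. For every integer $B\ge1$ with $4^B\le N_\beta/(C_\eta d^3)$,
$$q^*\ge1-R/\Gamma_B-\eta .$$

**Lemma 3 (Interactive converse).** Let $\alpha,\eta\in(0,1)$ and $D\ge C_\eta\ln N$. If
$$N_\beta\big(p+(1-p)4^{-R/\alpha}\big)^{md}\ge C_\eta d^3,$$
then $q_m^*\ge1-\alpha-\eta$.

Lemma 1 is proved in Appendix A, and Lemmas 2 and 3 in Appendix B.

The same quantity $\Gamma_B$ governs Lemmas 1 and 2. To describe its limit for $p\in(0,1)$, let
$$J(x)=x\ln\frac{x}{1-p}+(1-x)\ln\frac{1-x}{p}.$$
For $0\le u<\ln(1/p)$, let $x_p(u)$ be the solution of $J(x)=u$ in $(0,1-p]$. For $0<a<\ln(1/p)$, define
$$\Phi_p(a)=\frac1{2\ln2}\int_0^a\frac{\mathrm du}{x_p(u)},\qquad \Psi_p(a)=\frac12\log_2\frac{1-p}{e^{-a}-p}. \tag{5}$$
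Both are set to $\infty$ for $a\ge\ln(1/p)$.

**Theorem 1 (Optimal trade-off).** Let Assumptions 1 and 2 hold.

(a) If $p\in(0,1)$, $R>0$ is fixed and $(\ln N_\beta)/d\to a\in(0,\infty]$, then
$$q^*\longrightarrow\Big(1-\frac{R}{\Phi_p(a)}\Big)_+ .$$

(b) If $p=0$ or $(\ln N_\beta)/d\to0$, then, with $R$ allowed to depend on $N$,
$$q^*=\Big(1-\frac{2d(1-p)R}{\log_2N_\beta}\Big)_++o(1).$$

The proof is in Appendix C. The theorem has the following consequences.

- *Sharp thresholds.* Let $\beta\ge r$ and $d\sim\kappa\ln N$. The error vanishes exactly when $\Phi_p(1/\kappa)\le R$. For $\kappa\le1/\ln(1/p)$, no code of fixed rate asymptotically beats outputting zero.
- *The price of (1).* With $d=1$, $p=0$ and $\beta\ge r$, relative error $q_A\in(0,1)$ costs $(\frac{1-q_A}2+o(1))\log_2N$ bits per coordinate.
- *The cost of heterogeneity saturates.* The limit is the same for $\beta=r$ and for $\beta=\infty$.
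- *Bias lowers the error below the threshold.* An unbiased code with error $\omega$, rescaled by $1/(1+\omega)$, has error at most $\omega/(1+\omega)$. For $R<\Phi_p(a)<\infty$, every unbiased code therefore has error at least $\Phi_p(a)/R-1-o(1)$. This is $\Phi_p(a)/R$ times the optimum.

**Theorem 2 (Memory and feedback).** Let Assumptions 1 and 2 hold, with $p\in(0,1)$ and $R>0$ fixed. If $(\ln N_\beta)/(md)\to a\in(0,\infty]$, then
$$q_m^*\longrightarrow\Big(1-\frac{R}{\Psi_p(a)}\Big)_+ .$$

The underlying quantity $p+(1-p)4^{-R}$ is familiar from data-rate theorems for control over erasure channels [24].

**Corollary 1.** Let Assumption 1 hold and $\beta\ge r$.

(a) Fix $R$ and let $d=o(\ln N)$. Consider any scheme, with or without error feedback, that outputs $\hat{\mathbf g}^t$ in iteration $t$. There are a constant admissible input and a time $m$ with
$$\mathbb E\Big\|\sum_{t=1}^m(\hat{\mathbf g}^t-\mathbf g)\Big\|^2\ge c_{p,R}\Big(\frac{\ln N}{d}\Big)^2r^2$$
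for all large $N$, where $c_{p,R}>0$.

(b) Fix integers $d>s\ge0$. Replace the random stragglers by a worst-case set of at most $s$ devices, chosen without seeing the shared randomness. The optimal relative error is then $(1-2dR/\log_2N)_++o(1)$.

Both results are proved in Appendix C. Part (a) bounds from below the accumulated error, which is the quantity that error feedback is designed to control. In part (b) the limit does not depend on $s$. By contrast, exact linear recovery needs messages of length proportional to $1/(d-s)$ [5].

**Theorem 3 (Training).** Let $F$ be $L$-smooth with $F(\boldsymbol\theta^0)-\inf F\le\Delta$, where $L,\Delta>0$ are known, and let the $f_k$ be arbitrary differentiable functions. Fix $p\in(0,1)$ and $R>0$. Let $N\to\infty$ with
$$\frac{\ln N}{d}\to a\in\big(0,\ln(1/p)\big),\qquad \ln(DT)=N^{o(1)},\qquad \frac{D}{\ln^2N+\ln T}\to\infty .$$
Put $\alpha=\min\{1,R/\Phi_p(a)\}$. Gradient descent with MOLA uses one message per device and iteration and no device memory. With probability $1-o(1)$, it satisfies
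$$\min_{0\le t<T}\|\nabla F(\boldsymbol\theta^t)\|^2\le(2+o(1))\frac{L\Delta}{\alpha T}.$$

Appendix D gives the update rule and the proof. For $R\ge\Phi_p(a)$, this is asymptotically the classical bound $2L\Delta/T$ for exact gradient descent with step size $1/L$.

## V. Numerical Results

Substituting $u=J(x)$ in (5) gives
$$2\ln2\cdot\Phi_p(a)=\int_{x_p(a)}^{1-p}\frac1x\ln\frac{(1-p)(1-x)}{px}\,\mathrm dx=\Big[\ln\tfrac{1-p}{p}\,\ln x-\tfrac12\ln^2x-\mathrm{Li}_2(x)\Big]_{x_p(a)}^{1-p}, \tag{6}$$
where $\mathrm{Li}_2$ is the dilogarithm. The table lists the limiting value of $d/\ln N$ needed for vanishing relative error in one round when $\beta\ge r$. The entries are evaluations of the formulas, not simulations. The last column protects every plane with the threshold $k_B$, which takes rate $a/(2\ln2\cdot x_p(a))$.

| $p$ | $R\to\infty$ | $R=1$, stragglers announced | $R=1$, optimal code | $R=1$, equal protection |
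|---|---|---|---|---|
| 0.2 | 0.62 | 1.09 | **1.65** | 2.08 |
| 0.5 | 1.44 | 2.13 | **3.27** | 4.23 |
| 0.9 | 9.49 | 12.8 | **19.5** | 25.6 |

In these examples, not knowing the stragglers raises the required redundancy by about one half. Protecting all digits equally raises it by roughly a further quarter to a third. The lemmas contain corrections that vanish slowly, so the constants describe large systems.

## VI. Conclusions

We determined the asymptotically optimal relative error of gradient coding with finitely many bits, both in one round and with interaction. Fractional repetition with modulo quantization and layered erasure protection is optimal among all one-round codes. Above a sharp logarithmic redundancy, it recovers the guarantee of exact gradient descent.

Our converses concern gradient aggregation and are not lower bounds on the iteration complexity of arbitrary training algorithms. The exact trade-off remains open for redundancy polynomial in $N$, and for $\beta<r$ when $M\gg N$.

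## Appendix A: Proof of Lemma 1

Let $\mathbf P=\mathbf U^\top\mathbf U$ and $\mathbf y=\sum_j\mathbf y_j=\sqrt D\,\mathbf U\mathbf g$. Since $\hat{\mathbf g}$ lies in the range of the projection $\mathbf P$,
$$\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2=(1-D'/D)\|\mathbf g\|^2+\mathbb E\|\hat{\mathbf y}-\mathbf y\|^2/D. \tag{7}$$
It suffices to bound the error in one coordinate, which we write without boldface.

A coordinate $\chi$ of $\sqrt D\,\mathbf U\mathbf x$ is symmetric, and its even moments are at most those of $\mathcal N(0,\|\mathbf x\|^2)$. For $\|\mathbf x\|\le\bar r$, Chernoff's bound and the Cauchy–Schwarz inequality give
$$\Pr(|\chi|>\mu/4)\le2e^{-\lambda^2/2},\qquad \mathbb E\big[\chi^2\mathbf 1\{|\chi|>\mu/4\}\big]\le3\bar r^2e^{-\lambda^2/4}. \tag{8}$$
Here $e^{-\lambda^2/4}=N^{-4}$.

Put $z_j=\mu(\tilde w_j-w_j)$, so that $\tilde y_j\equiv y_j+z_j\pmod\mu$. Given $\mathbf U$ and all the $b_j$, the $w_j$ are independent and uniform. Hence the $z_j$ are independent and uniform on centered intervals of length $\mu2^{-b_j}$.

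*Case $\beta\ge r$.* Here $\hat y=[y+z]_\mu$ with $z=\sum_jz_j$. There are three possibilities.

- If $|y|\le\mu/4$ and $|z|<\mu/4$, then $\hat y-y=z$.
- If $|y|\le\mu/4\le|z|$, then $|\hat y-y|\le3\mu/4\le3|z|$.
- If $|y|>\mu/4$, then $|\hat y-y|\le3|y|$.

Together with (8), these give
$$\mathbb E\big[(\hat y-y)^2\mid b_1,\dots,b_n\big]\le Cr^2\Big(\ln N\sum_j4^{-b_j}+N^{-4}\Big). \tag{9}$$
Since $n\le N=N_\beta$, (4) follows.

*Case $\beta<r$ and $M=N$.* As $N_\beta\ge1$, we have $\|\mathbf x_j\|\le d(\beta+r/N)\le\bar r$. If $b_j\ge1$, then $|z_j|<\mu/4$ almost surely. Hence $[\tilde y_j]_\mu=y_j+z_j+e_j$ with $|e_j|\le4|y_j|\mathbf 1\{|y_j|>\mu/4\}$, and
$$\hat y-y=\sum_{b_j\ge1}z_j+\sum_{b_j\ge1}e_j-\sum_{b_j=0}y_j .$$
Let $\pi=\Pr(b_1=0)\le\mathbb E4^{-b_1}$. The second moments of the three sums are at most
$$\frac{n\mu^2}{12}\mathbb E4^{-b_1},\qquad 48n^2\bar r^2N^{-4},\qquad \pi^2r^2+\pi n\bar r^2 .$$
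Since $n\bar r^2=4dN_\beta r^2$ and $n\bar r\le2Nr$, (4) follows again.

*Thresholds and length.* By (3), $\Pr(B-b_1\ge l)=\Pr(S<k_l)<4^{-l}$. Thus $\mathbb E4^{B-b_1}\le B+1$. Use Reed–Solomon codes over the field with $2^\nu$ elements, where $\nu=\lceil\log_2(d+1)\rceil$. Plane $l$ costs each device $\nu\lceil D'/(\nu k_l)\rceil\le D'/k_l+\nu$ bits. Summing over $l$ gives the stated length. ∎

## Appendix B: Proofs of Lemmas 2 and 3

Normalize $r=1$ and put $\epsilon=\eta/8$. Take $C_\eta\ge128/\epsilon^3$, so that the hypotheses of either lemma give $N_\beta\ge4$. Entropies are in bits, and $\operatorname{mmse}(X\mid V)=\mathbb E\|X-\mathbb E[X\mid V]\|^2$. We use two published facts.

- *I-MMSE identity [21].* If $\mathbb E\|X\|^2<\infty$ and $Z$ is an independent standard Gaussian vector, then $I(X;\sqrt\gamma X+Z)=\frac1{2\ln2}\int_0^\gamma\operatorname{mmse}(X\mid\sqrt u\,X+Z)\,\mathrm du$.
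- *Han's inequality [22].* For finite-valued $Y_1,\dots,Y_d$ and any $V$, the average of $H(Y_A\mid V)/k$ over all $k$-element sets $A$ is nonincreasing in $k$.

### 1) A hard input distribution

The total storage is at most $dM$, so at least $M/(d+1)$ subsets have at most $d$ holders. Select such subsets greedily, each time discarding all subsets that share a holder with the selected one. Each step removes at most $d^2M/N$ subsets. We obtain $n\ge N/(2d^3)$ subsets with pairwise disjoint holder sets. In this appendix, $n$ denotes this number. Pad each holder set to size $d$ with dummy devices that straggle independently and send constants.

Let $\beta_0=\min\{\beta,1\}$ and $\sigma=\beta_0/4$. Let $X=(X_1,\dots,X_n)\in(\mathbb R^D)^n$ be Gaussian with density proportional to
$$\exp\Big(-\frac12\Big\|\sum_jx_j\Big\|^2-\frac1{2\sigma^2}\sum_j\|x_j\|^2\Big).$$
In each coordinate, its precision matrix is $\Lambda=\mathbf 1\mathbf 1^\top+\sigma^{-2}I$. Coordinates of $\sum_jX_j$ have variance at most $1$, and coordinates of $X_j$ have variance at most $\sigma^2$. Give the $j$th selected subset the gradient $X_j/((1+\epsilon)\sqrt D)$, and give every other subset the gradient zero.

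By Gaussian concentration, outside an event of probability at most $e^{-\epsilon^2D/2}+ne^{-D/2}$ we have $\|\mathbf g\|\le1$ and $\|\mathbf g_k\|\le\beta_0/2$ for all $k$. Since $1/M\le\beta_0/2$, the input is then admissible. We may take $n\le N$.

Projecting $\hat{\mathbf g}$ onto the unit ball does not increase $q$. After this projection, Cauchy–Schwarz shows that the exceptional event contributes at most $\epsilon$ to the mean squared error when $D\ge C_\eta\ln N$. Hence, for some fixed value of the shared randomness,
$$q\ge\frac{\mathcal M}{(1+\epsilon)^2}-\epsilon\ge\mathcal M-3\epsilon,\qquad \mathcal M=\frac1D\,\mathbb E\operatorname{mmse}\Big(\sum_jX_j\,\Big|\,\Pi\Big). \tag{10}$$
Here $\Pi$ is the transcript for a given straggler pattern, and the outer expectation is over that pattern. Each transmitted bit depends on the earlier bits and on at most one $X_j$. The level sets of $\Pi$ are therefore product sets.

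### 2) Information at each resolution

Given the other vectors $X_{-j}$, the vector $X_j$ is Gaussian with covariance $vI$, where $v=\sigma^2/(1+\sigma^2)$. For $0<t<v$, let
$$V_j^t=\big(X_{-j},\ \sqrt{1/t-1/v}\,X_j+Z\big),$$
with $Z$ an independent standard Gaussian vector. Given $V_j^t$, the vector $X_j$ is Gaussian with covariance $tI$. For a finite-valued function $Y$ of $X$, define
$$\rho_j(Y,t)=1-\frac{\operatorname{mmse}(X_j\mid Y,V_j^t)}{tD}\in[0,1].$$
This is the fraction of the uncertainty at resolution $t$ that $Y$ removes.

**Lemma 4.** (a) For $0<t<t'<v$,
$$H(Y\mid V_j^{t'})-H(Y\mid V_j^t)=\frac D{2\ln2}\int_t^{t'}\rho_j(Y,u)\,\frac{\mathrm du}u .$$

(b) Suppose that the level sets of $\Pi$ are product sets. Let $\tau_j\in[0,v)$ satisfy $\sum_j\tau_j+\sigma^{-2}\max_j\tau_j\le1$. Then
$$\operatorname{mmse}\Big(\sum_jX_j\,\Big|\,\Pi\Big)\ge D\sum_{j:\,\tau_j>0}\tau_j\big(1-\rho_j(\Pi,\tau_j)\big).$$

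*Proof.* (a) Let $O=\sqrt\gamma X_j+Z$ with $\gamma=1/t-1/v$. Since $Y$ is a function of $X$,
$$H(Y\mid X_{-j})-H(Y\mid V_j^t)=I(X_j;O\mid X_{-j})-I(X_j;O\mid Y,X_{-j}).$$
Apply the I-MMSE identity conditionally to both terms, and write the signal-to-noise ratio as $1/u-1/v$. The right side becomes
$$\frac1{2\ln2}\int_t^vuD\,\rho_j(Y,u)\,\frac{\mathrm du}{u^2}.$$
Subtracting the same formula at $t'$ proves (a).

(b) Let $\Theta=\operatorname{diag}(\tau_1,\dots,\tau_n)$. The matrix $\Theta^{1/2}\Lambda\Theta^{1/2}$ has norm at most $\sum_j\tau_j+\sigma^{-2}\max_j\tau_j\le1$, so $\Theta\preceq\Lambda^{-1}$. We can therefore write $X=W+G$, where $W$ and $G$ are independent centered Gaussians and the $G_j\sim\mathcal N(0,\tau_jI)$ are mutually independent.

Given $W$, the $X_j$ are independent. They remain so after conditioning on the product event specified by $\Pi$. Thus
$$\operatorname{mmse}\Big(\sum_jX_j\,\Big|\,\Pi\Big)\ge\sum_j\operatorname{mmse}(X_j\mid\Pi,W)\ge\sum_j\operatorname{mmse}(X_j\mid\Pi,W,X_{-j}).$$

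Fix $j$ with $\tau_j>0$. Let $\psi(x,w)$ be the minimum mean squared error in estimating $X_j\sim\mathcal N(w,\tau_jI)$ from $\Pi$ when $X_{-j}=x$. The $j$th term of the last sum is $\mathbb E\psi(X_{-j},W_j)$. Likewise,
$$\operatorname{mmse}(X_j\mid\Pi,V_j^{\tau_j})=\mathbb E\psi(X_{-j},W_j'),\qquad W_j'=\mathbb E[X_j\mid V_j^{\tau_j}].$$
The pairs $(X_{-j},W_j)$ and $(X_{-j},W_j')$ are centered Gaussian. Each becomes $(X_{-j},X_j)$ when an independent $\mathcal N(0,\tau_jI)$ vector is added to its second entry. They therefore have the same law, and the $j$th term equals $D\tau_j(1-\rho_j(\Pi,\tau_j))$. ∎

From now on, put $\bar\tau=\epsilon^3\sigma^2<v$. Then
$$n\bar\tau\ge\frac{\epsilon^3N_\beta}{32d^3}. \tag{11}$$
Lemma 4(b) applies whenever all $\tau_j\le\bar\tau$ and $\sum_j\tau_j\le1-\epsilon$.

### 3) Proof of Lemma 2

We may assume $R/\Gamma_B<1$. Fix $\alpha\in(R/\Gamma_B,1)$ and an index $j$. Let $Y_1,\dots,Y_d$ be the messages of the holders of $X_j$, and let $A_j$ be the set of those that do not straggle. Given $X_{-j}$, the transcript carries the same information as $Y_{A_j}$. Hence $\rho_j(\Pi,t)=\rho_j(Y_{A_j},t)$.

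Let $\bar\rho(k,t)$ and $h(k,t)$ be the averages of $\rho_j(Y_A,t)$ and $H(Y_A\mid V_j^t)/D$ over all $A$ with $|A|=k$. Put $t_l=\bar\tau4^{l-B}$ for $0\le l\le B$.

*Claim.* There are $l\in\{1,\dots,B\}$ and $t\in[t_{l-1},t_l]$ with $\bar\rho(k_l,t)\le\alpha$.

If $k_B=0$, take $l=B$, since $\bar\rho(0,t)=0$. Otherwise, suppose that the claim fails. Lemma 4(a) then gives $h(k_l,t_l)\ge\alpha+h(k_l,t_{l-1})$ for every $l$. Put $k_0=d$. Since $k_l\le k_{l-1}$, Han's inequality yields
$$\frac{h(k_l,t_l)}{k_l}\ge\frac\alpha{k_l}+\frac{h(k_{l-1},t_{l-1})}{k_{l-1}}.$$
Summing over $l$ gives $R\ge h(k_B,t_B)/k_B\ge\alpha\Gamma_B$. This contradiction proves the claim.

Let $(l_j,s_j)$ be a pair $(l,t)$ supplied by the claim. It does not depend on the stragglers. Define
$$\tau_j=s_j\mathbf 1\{|A_j|\le k_{l_j}\}.$$
The holder sets are disjoint, so the $\tau_j\in[0,\bar\tau]$ are independent. By (3),
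$$\mathbb E\tau_j\ge t_{l_j-1}4^{-l_j}=\bar\tau4^{-B-1}.$$
Given its size, $A_j$ is uniformly distributed. Also, $\bar\rho(k,t)$ is nondecreasing in $k$. Reading terms with $\tau_j=0$ as zero, we obtain
$$\mathbb E\big[\tau_j(1-\rho_j(\Pi,\tau_j))\big]\ge(1-\alpha)\,\mathbb E\tau_j. \tag{12}$$

By (11) and the hypothesis on $B$, we have $\sum_j\mathbb E\tau_j\ge1$. Each term is at most $\epsilon$. Replace a fixed collection of the $\tau_j$ by zero, so that $\Sigma=\sum_j\tau_j$ has mean in $[1-3\epsilon,1-2\epsilon]$.

The variance of $\Sigma$ is at most $\bar\tau\le\epsilon^3$. Chebyshev's inequality gives $\Pr(\Sigma>1-\epsilon)\le\epsilon$, and so
$$\mathbb E\big[\Sigma\,\mathbf 1\{\Sigma>1-\epsilon\}\big]\le\epsilon+\sqrt{\operatorname{Var}\Sigma}\le2\epsilon .$$
Apply Lemma 4(b) to every straggler pattern with $\Sigma\le1-\epsilon$. By (12),
$$\mathcal M\ge(1-\alpha)(1-3\epsilon)-2\epsilon\ge1-\alpha-5\epsilon .$$
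Now (10) gives $q\ge1-\alpha-\eta$. Let $\alpha$ decrease to $R/\Gamma_B$. ∎

### 4) Proof of Lemma 3

Let $S_j$ count the non-straggling device–iteration pairs among the holders of $X_j$. The $S_j$ are independent $\mathrm{Bin}(md,1-p)$ variables.

Fix the straggler pattern. Given $X_{-j}$, the protocol tree branches only when a holder of $X_j$ writes a bit. Thus $\Pi$ takes at most $2^{RDS_j}$ values, and Lemma 4(a) implies
$$\frac1{2\ln2}\int_0^v\rho_j(\Pi,t)\,\frac{\mathrm dt}t\le RS_j .$$
Put $u_j=\bar\tau4^{-RS_j/\alpha}$. There is $\tau_j\in[u_j,\bar\tau]$ with $\rho_j(\Pi,\tau_j)\le\alpha$. Indeed, if $S_j=0$ then $\rho_j$ vanishes. If $S_j>0$ and no such point existed, the integral over $[u_j,\bar\tau]$ would violate the last bound.

The $u_j$ are independent and at most $\bar\tau$. By (11) and the hypothesis,
$$\mathbb E\sum_ju_j=n\bar\tau\big(p+(1-p)4^{-R/\alpha}\big)^{md}\ge4 .$$
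The variance of the sum is at most $\bar\tau$ times its mean, so Chebyshev's inequality gives $\Pr(\sum_ju_j<1)\le\bar\tau\le\epsilon$.

For each remaining pattern, keep a subfamily of the $\tau_j$ with sum in $[1-2\epsilon,1-\epsilon]$. Lemma 4(b) gives
$$\mathcal M\ge(1-\epsilon)(1-2\epsilon)(1-\alpha)\ge1-\alpha-3\epsilon,$$
and (10) completes the proof. ∎

## Appendix C: Proofs of Theorems 1 and 2 and Corollary 1

*The limit of $\Gamma_B$.* Let $B=(1+o(1))\log_4N_\beta$. In case (a) of Theorem 1, suppose first that $a<\ln(1/p)$. Then $d\to\infty$. For $0<x<1-p$, Cramér's theorem gives $d^{-1}\ln\Pr(S\le xd)\to-J(x)$. The function $J$ is strictly decreasing on this interval. Hence $k_l/d\to x_p(u)$ whenever $l\ln4/d\to u\in(0,\ln(1/p))$. Now
$$\Gamma_B=\frac1{\ln4}\int_0^{B\ln4/d}\frac{d}{k_{\lceil ud/\ln4\rceil}}\,\mathrm du ,$$
and the integrand is at most $d/k_B\to1/x_p(a)$. Bounded convergence gives $\Gamma_B\to\Phi_p(a)$.

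Suppose next that $a\ge\ln(1/p)$. Along a subsequence with $d$ bounded, $k_B=0$ eventually. Along one with $d\to\infty$, truncating the sum shows that $\liminf\Gamma_B\ge\Phi_p(a')$ for every $a'<\ln(1/p)$. The integral (6) diverges as $a'\uparrow\ln(1/p)$, so $\Gamma_B\to\infty$.

In case (b), $k_l=d$ if $p=0$. If $B=o(d)$, Hoeffding's inequality shows that both $k_1$ and $k_B$ equal $(1+o(1))d(1-p)$. In either situation,
$$\Gamma_B=(1+o(1))\frac{\log_2N_\beta}{2d(1-p)} .$$

*Proof of Theorem 1.* For the lower bound, apply Lemma 2 with $B=\lfloor\log_4(N_\beta/(C_\eta d^3))\rfloor$. By Assumption 1, $B=(1+o(1))\log_4N_\beta$. Let $N\to\infty$ and then $\eta\to0$.

The upper bound is trivial when $\Phi_p(a)=\infty$. Otherwise, use MOLA with
$$B=\lceil\log_4(dN_\beta\ln^3N)\rceil,\qquad D'=\min\Big\{D,\Big\lfloor\frac{\lfloor RD\rfloor-B\lceil\log_2(d+1)\rceil}{\Gamma_B}\Big\rfloor\Big\}. \tag{13}$$
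Again $B=(1+o(1))\log_4N_\beta$, and $D'/D=\min\{1,R/\Gamma_B\}+o(1)$. The last term of (4) is $O(1/\ln N)$. The limit of $\Gamma_B$ makes the two bounds agree. ∎

*Proof of Theorem 2.* For $\alpha\in(0,1)$, put $Q_\alpha=N_\beta(p+(1-p)4^{-R/\alpha})^{md}$. If $\alpha>R/\Psi_p(a)$, then $p+(1-p)4^{-R/\alpha}>e^{-a}$. Thus $Q_\alpha$ grows at least as a positive power of $N$, and Lemma 3 gives $\liminf q_m^*\ge1-\alpha$.

If $\alpha<R/\Psi_p(a)$, then $Q_\alpha$ decays as a power of $N$. Use Algorithm 1 with $D'=\lfloor\alpha\lfloor RD\rfloor/R\rfloor$ and without erasure coding. A group with $S_j$ announced transmission slots divides its leading $b_j=\lfloor RS_j/\alpha\rfloor$ planes among those slots. Then $N_\beta\mathbb E4^{-b_1}\le4Q_\alpha$, and (4) gives $\limsup q_m^*\le1-\alpha$. Optimizing $\alpha$ in both bounds, and using $0\le q_m^*\le1$, proves the theorem. ∎

*Proof of Corollary 1.* (a) Take $\alpha=1/2$ and $\eta=1/4$ in Lemma 3, and let $m$ be the largest integer that satisfies its hypothesis. Then $m=\Theta_{p,R}((\ln N)/d)$. The average of the first $m$ outputs is the output of an informed $m$-round protocol, so its relative error is at least $1/4$. Multiplying by $m^2r^2$ gives the claim.

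(b) The empty straggler set is allowed, so Theorem 1(b) with $p=0$ gives the lower bound. For the upper bound, take $B$ as in (13). Protect the leading $B_1=\lceil\log_4\ln^2N\rceil$ planes with threshold $1$, and the other planes with threshold $d$. The cost per retained coordinate is at most
$$B_1+\frac Bd=(1+o(1))\frac{\log_2N}{2d}.$$
Every group has a non-straggler, and at most $s$ groups lose any plane. Hence $\sum_j4^{-b_j}\le s4^{-B_1}+N4^{-B}=O(1/\ln^2N)$. Equations (7) and (9) finish the proof. ∎

## Appendix D: Proof of Theorem 3

*Parameters.* Put $\ell=\ln(NDT)=N^{o(1)}$, $\lambda=2\sqrt\ell$, $B=\lceil\log_4(N\ell^5)\rceil$ and $\zeta=8/\sqrt\ell$. Use the version of MOLA for $\beta=\infty$, with fresh shared randomness in each iteration and with $D'$ given by the second formula in (13). By Appendix C, $D'/D\to\alpha$. Choose $\xi\to0$ slowly enough that $Te^{-\xi^2D'/4}\to0$, and put $\alpha'=(1-\xi)D'/D$.

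*Update rule.* Write $\mathbf g^t=\nabla F(\boldsymbol\theta^t)$. Start with $r_0=\sqrt{2L\Delta}$, which is at least $\|\mathbf g^0\|$ by smoothness. In iteration $t$, the server broadcasts $(\boldsymbol\theta^t,r_t)$. It *accepts* the iteration if $\sum_j4^{-b_j}\le\ell^{-3}$, and then sets
$$\boldsymbol\theta^{t+1}=\boldsymbol\theta^t-\frac{\hat{\mathbf g}^t}L,\qquad r_{t+1}=\|\hat{\mathbf g}^t\|+\frac{\|\hat{\mathbf g}^t\|+\zeta r_t}{\sqrt{\alpha'}} .$$
Otherwise it leaves both unchanged.

By Markov's inequality, each iteration is rejected with probability at most $(B+1)/\ell^2=o(1)$. A second application shows that $(1-o(1))T$ iterations are accepted with probability $1-o(1)$.

*Accuracy.* Condition on the past and on an accepted straggler pattern, and suppose that $\|\mathbf g^t\|\le r_t$. We use three tail bounds.

- By (8), each coordinate has $|y|\le\mu/4$ except with probability $2e^{-2\ell}$.
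- By Hoeffding's inequality, each coordinate has $|z|\le\zeta r_t$ except with probability $2\exp(-2\zeta^2r_t^2\ell^3/\mu^2)=2e^{-2\ell}$.
- By the random projection bound of [23], $\|\mathbf P_t\mathbf g^t\|^2\ge(1-\xi)(D'/D)\|\mathbf g^t\|^2$ except with probability $e^{-\xi^2D'/4}$.

For large $N$ we have $\zeta r_t<\mu/4$. Outside these events, therefore, $\hat{\mathbf y}=\mathbf y+\mathbf z$ and
$$\|\hat{\mathbf g}^t-\mathbf P_t\mathbf g^t\|\le\zeta r_t,\qquad \|\mathbf P_t\mathbf g^t\|^2\ge\alpha'\|\mathbf g^t\|^2. \tag{14}$$
Smoothness and (14) imply $\|\mathbf g^{t+1}\|\le\|\mathbf g^t\|+\|\hat{\mathbf g}^t\|\le r_{t+1}$, so the scale remains valid. A union bound over the first failure shows that (14) holds in all accepted iterations with probability $1-o(1)$.

*Descent.* Since $\hat{\mathbf g}^t$ lies in the range of $\mathbf P_t$, an accepted iteration satisfies
$$F(\boldsymbol\theta^{t+1})\le F(\boldsymbol\theta^t)-\frac1{2L}\Big(\|\mathbf P_t\mathbf g^t\|^2-\|\hat{\mathbf g}^t-\mathbf P_t\mathbf g^t\|^2\Big).$$
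Let $\mathcal A=\sum_t\|\mathbf P_t\mathbf g^t\|^2$ and $\mathcal R=\sum_tr_t^2$, both summed over accepted iterations. Telescoping gives
$$\mathcal A\le2L\Delta+\zeta^2\mathcal R .$$
By (14), $r_{t+1}\le3(\|\mathbf P_t\mathbf g^t\|+\zeta r_t)/\sqrt{\alpha'}$. Rejected iterations do not change the scale, so
$$\mathcal R\le2L\Delta+\frac{18}{\alpha'}\big(\mathcal A+\zeta^2\mathcal R\big).$$
Since $\zeta\to0$ and $\alpha'\to\alpha>0$, these two inequalities give $\mathcal A\le(2+o(1))L\Delta$. Finally, (14) gives
$$\mathcal A\ge\alpha'(1-o(1))\,T\min_{0\le t<T}\|\mathbf g^t\|^2,$$
which proves the theorem. ∎
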